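# Acceleration by dry friction alone: stopping times and gradient complexity for convex potentials under a growing friction coefficient

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a Hilbert space, we study an inertial system driven by a convex potential $f$ and damped by a dry friction whose coefficient grows with time. When the coefficient is constant, the stopping time admits no bound in terms of the initial energy $W_0$. We show that, without viscous damping, raising the coefficient by any $\varepsilon>0$, linearly over a time $256\sqrt{W_0}/\varepsilon$, brings the system to complete rest. This bound involves neither the dimension nor the curvature of $f$, needs no condition on the limit point, and is optimal up to the constant. When $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, a discretization with momentum coefficient one stops exactly, after $N=\mathcal O(1+\sqrt{L\Delta}/\varepsilon)$ gradient evaluations, at a point where $\|\nabla f\|\le\varepsilon$. Dry friction alone therefore attains the optimal order of complexity. The result extends to a nonsmooth convex term, treated by a proximal step, and to any bounded closed convex target set for the gradient. With coordinatewise friction in $\mathbb R^d$, the algorithm reaches $\|\nabla f\|_\infty\le\varepsilon$ at the same speed despite adversarial errors of order $\varepsilon/\log N$ in every entry of every gradient, uniformly in $d$. With exact gradients, a variant does so with $\mathcal O(L\Delta/\varepsilon^2)$ coordinate changes in total, which is optimal in high dimension.

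**Mathematics Subject Classifications:** 34G25, 37N40, 65K05, 70F40, 90C25, 90C60.

**Key words and phrases:** dry friction; finite-time stabilization; inertial dynamics; small gradients; oracle complexity; inexact gradients; sparse updates.

**Contents**

1. Introduction and preliminary results
2. Finite stopping of the inertial system (DRYRAMP)
3. The inertial algorithm (DRYSTEP): exact gradients
4. The inertial algorithm (DRYSTEP): errors and sparse updates
5. Illustrations and sharpness
6. Conclusion, perspective

A. Auxiliary results

## 1 Introduction and preliminary results

A body subject to dry friction can remain at rest under any force smaller than a threshold. If the force derives from a potential $f$, the rest points are those where $\|\nabla f\|$ lies below that threshold. This is also the usual stopping test of an optimization algorithm, so one would like to know how quickly friction can bring a system to such a point.

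Adly and Attouch [4] approached this question through the doubly nonlinear equation
$$(\mathrm{DRYGRAD})\qquad \dot z(t)+\partial\phi(\dot z(t))+\nabla f(z(t))\ni0,\qquad \phi=\bar r\|\cdot\|.$$
By time scaling and averaging, they obtained the rate $\operatorname{dist}(w(s),\mathbb B(0,\bar r))=o(1/s)$ for an average $w(s)$ of gradients [4, Theorem 5.1]. A change of time can produce any rate, so this does not yet bound the number of gradient evaluations. They left open the rapid convergence of the gradients themselves, the passage to algorithms, and the case of nonsmooth potentials.

We address these three questions with a different mechanism, in which the friction itself produces the acceleration. We consider
$$(\mathrm{DRYRAMP})\qquad \ddot x(t)+\gamma\dot x(t)+\partial\phi_{r(t)}(\dot x(t))+\nabla f(x(t))\ni0,\qquad \phi_r:=\phi+r|\cdot|,$$
where $r(\cdot)$ increases slowly and $\gamma\ge0$. The main case is $\gamma=0$. Throughout, $\mathcal H$ is a real Hilbert space with norm $\|\cdot\|$, and
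$$(\mathcal A)\quad\begin{cases} f:\mathcal H\to\mathbb R\text{ is convex and }\mathcal C^1,\text{ with }\nabla f\text{ Lipschitz on bounded sets};\\ \phi\text{ is the support function of a nonempty bounded closed convex set }C;\\ |\cdot|\text{ is a continuous norm on }\mathcal H\text{ with }|v|\ge\|v\|\text{ for all }v.\end{cases}$$
We write $|\cdot|_*$ for the dual norm and $U$ for its unit ball, which contains $\mathbb B(0,1)$. In the algorithms we minimize $F=f+h$, where $h$ is proper, convex and lower semicontinuous. In continuous time, $F=f$. Accuracy is measured by
$$\operatorname{res}(x):=\inf\{|g+c|_*:\ g\in\partial F(x),\ c\in C\}.$$
For $h=0$, $C=\mathbb B(0,\bar r)$ and $|\cdot|=\|\cdot\|$, this is the quantity $\operatorname{dist}(\nabla f(x),\mathbb B(0,\bar r))$ of [4].

Our results are as follows.

- **Stopping.** For finite initial energy, an arbitrarily small linear increase of $r$ stops the system if it is spread over an explicit time (Theorem 2.1). This time is optimal up to a constant for every $\gamma\ge0$. For isotropic friction and $\gamma=0$, a feedback law gives a time that is independent of $f$ and of the initial data (Theorem 2.2).
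- **Complexity.** When $\nabla f$ is globally Lipschitz, a discretization with $\gamma=0$ terminates exactly and has the optimal order of complexity in the Hilbert norm (Theorem 3.1 and Corollary 3.1).
- **Errors and sparsity.** The algorithm keeps this speed under errors that are small only in the weaker norm $|\cdot|_*$ (Theorem 4.1). In $\mathbb R^d$, for the goal $\|\nabla f\|_\infty\le\varepsilon$, this gives dimension-free acceleration under entrywise errors, on a fixed lattice, or with the optimal order of coordinate changes (Theorem 4.2).

### 1.1 Historical background

#### 1.1.1 Viscous friction and small gradients

Known accelerated dynamics rely on a tuned viscous coefficient. The coefficient $3/t$ models Nesterov's method [22]. The singular coefficient $3/(T-t)$ models the method OGM-G of Kim and Fessler [13], see [23].

Let $f$ be convex with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$. Then OGM-G reaches $\|\nabla f\|\le\varepsilon$ in $\mathcal O(1+\sqrt{L\Delta}/\varepsilon)$ steps. In high dimension, every deterministic first-order method needs a constant times $\sqrt{L\Delta}/\varepsilon$ gradient evaluations on some function of this class [10, Theorem 1]. Composite and non-Euclidean versions of OGM-G appear in [17] and [14]. Another route is to solve a sequence of increasingly regularized problems [6, 15, 21], and the geometric subdivision of time in our proofs resembles the stages of those methods.

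The order of complexity in Corollary 3.1 is thus already attained by other methods, with better constants. What is new there is that dry friction attains it, with exact termination.

#### 1.1.2 Dry friction

For a constant coefficient, Adly, Attouch and Cabot [5] proved finite stopping when the limiting force lies in the interior of $\partial\phi(0)$. Algorithms with this property were developed by Adly and Attouch [2, 3].

The recent work of Adly [1] treats implicit Hessian-driven damping. It also needs the interior condition, and its bound on the stopping time starts from an instant that its hypotheses do not control [1, Theorem 2.12 and Remark 2.13]. Without the interior condition the motion may never stop [1, Proposition 2.14]. Our algorithm belongs to the family studied in [1, 3], with the viscous term removed and the coefficient allowed to grow.

#### 1.1.3 Errors and sparse updates

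The sensitivity of accelerated methods to gradient errors is analyzed in [11, 18]. For nonexpansive maps, Lee [16] obtains a logarithmic accumulation of errors, measured in the norm for which the map is nonexpansive. In Section 4 the norm of the errors may be much weaker than the norm of smoothness. Fixed-step methods have no dimension-free guarantee in that situation (Example 5.3).

The Gauss–Southwell coordinate method, see [20], reaches $\|\nabla f\|_\infty\le\varepsilon$ with $\mathcal O(L\Delta/\varepsilon^2)$ coordinate changes, but consults the gradient before each one. OGM-G needs only the square root of that many gradients, but may change every coordinate at every step. We know of no earlier method that achieves both bounds.

### 1.2 The friction gap

For $r\ge0$, the function $\phi_r$ is the support function of $C+rU$. It is therefore sublinear, and
$$\xi\in\partial\phi_r(v)\iff \xi\in C+rU\ \text{ and }\ \langle\xi,v\rangle=\phi_r(v).\tag{1.1}$$
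For $x\in\operatorname{dom}F$, define the *friction gap*
$$G_r(x):=\sup_{y\in\operatorname{dom}F}\{F(x)-F(y)-\phi_r(y-x)\}.$$
The condition $G_r(x)=0$ is the extremality condition of Ekeland's principle [12], and the stability condition for rate-independent systems [19].

**Lemma 1.1** *The gap $G_r(x)$ is nonnegative and nonincreasing in $r$. Moreover:*

*(i) $G_r(x)=0$ if and only if $0\in\partial F(x)+C+rU$;*

*(ii) $G_0(x)\le F(x)+F^*(g)-\langle g,x\rangle$ for every $g\in-C$. In particular, $G_0(x)\le F(x)-\inf F$ if $0\in C$.*

**Proof.** Nonnegativity follows from the choice $y=x$, and monotonicity is clear. The gap vanishes exactly when $x$ minimizes $F+\phi_r(\cdot-x)$. Since $\phi_r$ is continuous, the sum rule gives (i). For (ii), use $\phi(y-x)\ge-\langle g,y-x\rangle$. ■

The bound in (ii) is the Bregman distance used in the dual analysis of [4, (3.10)]. Our Lyapunov function is the friction gap plus the kinetic energy.

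## 2 Finite stopping of the inertial system (DRYRAMP)

### 2.1 Solution trajectories and stopping time

In this section, $r:[0,+\infty[\to[0,+\infty[$ is nondecreasing and locally Lipschitz. A *solution* is a $\mathcal C^1$ curve $x$ whose velocity $v=\dot x$ is locally Lipschitz and which satisfies (DRYRAMP) almost everywhere. Each initial pair $(x_0,v_0)$ determines a unique global solution (Proposition A.1).

**Theorem 2.1** *Assume $(\mathcal A)$. Let $x$ be a solution of (DRYRAMP) with*
$$W_0:=\tfrac12\|v_0\|^2+G_{r(0)}(x_0)<+\infty.$$

*(i) Suppose that $\dot r\ge\rho>0$ almost everywhere on $[0,T]$, where*
$$T\ge16\Big(\frac{W_0}{\rho^2}\Big)^{1/4}+8\Big(\frac{\gamma W_0}{\rho^2}\Big)^{1/3}.$$
*Then $x(t)=x(T)$ for all $t\ge T$, and $\operatorname{res}(x(T))\le r(T)$.*

*(ii) In particular, let $r(t)=r(0)+\varepsilon\min(t/T,1)$ with $\varepsilon,T>0$. These conclusions hold if $\gamma=0$ and $T\ge256\sqrt{W_0}/\varepsilon$. For any $\gamma\ge0$, they hold if*
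$$T\ge\max\big(2^{10}\sqrt{W_0}/\varepsilon,\ 2^{12}\gamma W_0/\varepsilon^2\big).$$

The final coefficient $r(T)$ may be far smaller than the forces met along the trajectory.

### 2.2 Energy estimates

Set $E(t)=\frac12\|v(t)\|^2+f(x(t))$. For a fixed $y\in\mathcal H$, define
$$Q_y(t)=E(t)-f(y)-\phi_{r(t)}(y-x(t)),\qquad P_y(t)=\langle v(t),y-x(t)\rangle.$$
Up to sign, $P_y$ is the derivative of the classical anchor function $\frac12\|x-y\|^2$, see [7].

**Lemma 2.1** *Fix $y\in\mathcal H$ and $s>0$. For $\sigma\le s$, let $m(\sigma)=\int_\sigma^s|v|+|y-x(s)|$. Then*
$$Q_y(t)\ge Q_y(s)+\int_t^s\dot r(\sigma)m(\sigma)\,d\sigma\qquad(0\le t\le s).\tag{2.1}$$
*In particular, $Q_y$ is nonincreasing. Moreover, almost everywhere,*
$$Q_y\le\tfrac32\|v\|^2+\dot P_y+\gamma P_y.\tag{2.2}$$

**Proof.** Write $\dot v+\gamma v+\xi+\nabla f(x)=0$ with $\xi\in\partial\phi_r(v)$. By (1.1),
$$\dot E=-\gamma\|v\|^2-\phi_r(v).\tag{2.3}$$
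Sublinearity gives
$$\phi_{r(t)}(y-x(t))\le\int_t^s\phi_{r(t)}(v(\sigma))\,d\sigma+\phi_{r(t)}(y-x(s)).$$
Combining these two relations, we get
$$Q_y(t)-Q_y(s)\ge\int_t^s(r(\sigma)-r(t))|v(\sigma)|\,d\sigma+(r(s)-r(t))|y-x(s)|.$$
By Fubini's theorem, this is (2.1). Next, (1.1) and the convexity of $f$ give
$$\dot P_y+\gamma P_y+\|v\|^2=-\langle\xi+\nabla f(x),y-x\rangle\ge-\phi_r(y-x)+f(x)-f(y).$$
The right-hand side equals $Q_y-\frac12\|v\|^2$, which proves (2.2). ■

The two inequalities work against each other. By (2.2), a large value of $Q_y(s)$ forces the remaining length $m$ to be large. By (2.1), a growing coefficient converts that length into a decrease of $Q_y$.

For $S\subset\mathcal H$, set $W_S=\sup_{y\in S}Q_y$. This function is nonincreasing, and $W_S(t)\ge\frac12\|v(t)\|^2$ whenever $x(t)\in S$. We also fix the constant
$$\kappa:=\sqrt{15}\sum_{j\ge0}2^{-j/2}=\sqrt{15}\,(2+\sqrt2),\qquad \kappa^2<175.$$

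**Lemma 2.2** *Suppose that $S\supset x([t_0,T])$, that $\dot r\ge\rho>0$ almost everywhere on $[t_0,T]$, and that $2W_S(t_0)\le V^2$ with $V>0$. If*
$$t_1:=t_0+\kappa\sqrt{V/\rho}+6(\gamma V^2/\rho^2)^{1/3}\le T,$$
*then $W_S=0$ and $v=0$ on $[t_1,T]$.*

**Proof.** Put
$$a=\Big(\frac{9\gamma V^2}{8\rho^2}\Big)^{1/3},\qquad b=a+\sqrt{15V/\rho},\qquad s=t_0+a+b.$$
We claim that $2W_S(s)\le V^2/4$. Otherwise, some $y\in S$ satisfies $Q_y(s)>V^2/8$. Since $Q_y(t_0)\le V^2/2$, inequality (2.1) gives
$$I:=\int_{t_0}^sm(\sigma)\,d\sigma<\frac{3V^2}{8\rho}.\tag{2.4}$$
On $[t_0,s]$ we have $\|v\|\le V$ and $\|y-x\|\le m$. Also,
$$\int_\sigma^sP_y=\tfrac12\|y-x(\sigma)\|^2-\tfrac12\|y-x(s)\|^2\le\tfrac12m(\sigma)^2.$$
Integrate (2.2) over $[\sigma,s]$ and use the monotonicity of $Q_y$. This yields
$$(s-\sigma)Q_y(s)\le\tfrac32V\int_\sigma^s|v|+V|y-x(s)|+Vm(\sigma)+\tfrac\gamma2m(\sigma)^2\le\tfrac52Vm(\sigma)+\tfrac\gamma2m(\sigma)^2.$$
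Now integrate over $\sigma\in[t_0+a,s]$. If $\gamma>0$, then $m\le I/a$ on this interval, because $m$ is nonincreasing. Hence
$$\frac{b^2}2\,Q_y(s)\le\frac52VI+\frac{\gamma I^2}{2a},$$
where the last term is absent if $\gamma=0$. Together with (2.4) and $Q_y(s)>V^2/8$, this gives $b^2<15V/\rho+a^2$. That contradicts the definition of $b$ and proves the claim.

Thus $V$ can be replaced by $V/2$ after a time $\sqrt{15V/\rho}+(9\gamma V^2/\rho^2)^{1/3}$. Apply this successively to $2^{-j}V$ for $j\ge0$. Since $9^{1/3}/(1-2^{-2/3})<6$, the times add up to at most $t_1-t_0$. Therefore $0\le\frac12\|v\|^2\le W_S\le0$ on $[t_1,T]$. ■

**Proof of Theorem 2.1.** Take $S=\mathcal H$, so that $W_S(t)=\frac12\|v(t)\|^2+G_{r(t)}(x(t))$. If $W_0=0$, this function vanishes identically. Otherwise, apply Lemma 2.2 with $t_0=0$ and $V=\sqrt{2W_0}$, noting that $2^{1/4}\kappa<16$ and $6\cdot2^{1/3}<8$. We obtain $W_S(T)=0$, and hence $W_S=0$ on $[T,+\infty[$. Item (i) now follows from Lemma 1.1(i). Item (ii) is the case $\rho=\varepsilon/T$. ■

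### 2.3 A closed-loop coefficient

Choosing the ramp in Theorem 2.1(ii) requires an upper bound on $W_0$. This can be avoided by letting the coefficient grow in proportion to the largest speed seen so far. For $\omega>0$, set
$$r(t)=\omega^2\int_0^tM(\sigma)\,d\sigma,\qquad M(t)=\max_{[0,t]}\|v\|.\tag{2.5}$$

**Theorem 2.2** *Assume $(\mathcal A)$ with $C=\{0\}$ and $|\cdot|=\|\cdot\|$. Let $\gamma=0$, and let $r$ be given by (2.5). Then every solution is constant from the time $T=3600/\omega$ on. If $f$ is bounded from below, then*
$$\|\nabla f(x(T))\|\le3600\,\omega\sqrt{2(E(0)-\inf f)}.$$

**Proof.** Write $M=M(T)$ and $M'=M(T/2)$. We first show that $M\le5M'$. If $M>M'$, choose $s\in\,]T/2,T]$ with $\|v(s)\|=M$, and take $y=x(s)$. Then $Q_y\ge Q_y(s)=M^2/2$ on $[0,T/2]$. Moreover,
$$|P_y(T/2)|\le\tfrac T2M'M,\qquad |P_y(0)|\le\tfrac T2M'(M'+M).$$
Integrating (2.2) over $[0,T/2]$ gives $M^2\le5M'^2+4MM'$, that is, $M\le5M'$.

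Suppose that $M>0$. Then $\dot r\ge\rho:=\omega^2M/5$ on $[T/2,T]$. Take $S=x([0,T])$. For $y=x(s)\in S$, relation (2.3) gives
$$Q_y(0)=\tfrac12\|v(s)\|^2+\int_0^sr\|v\|\le\tfrac12M^2(1+\omega^2T^2).$$
Lemma 2.2 therefore applies with $t_0=T/2$ and $V=3601M$. Since $175\cdot5\cdot3601<1800^2$, we have $t_1<T$.

So $v$ vanishes on a nontrivial interval ending at $T$, and this is also true if $M=0$. The equation then gives $\|\nabla f(x(T))\|\le r(T)\le3600\,\omega M$. By Lemma 1.1(i), $W_{\mathcal H}(T)=0$, so the system remains at rest. Finally, $M^2\le2(E(0)-\inf f)$ by (2.3). ■

## 3 The inertial algorithm (DRYSTEP): exact gradients

### 3.1 Introducing (DRYSTEP)

In Sections 3 and 4 we assume $(\mathcal A)$, that $\nabla f$ is $L$-Lipschitz on $\mathcal H$ for the Hilbert norm, and that $F=f+h$. Take $x_0\in\operatorname{dom}h$, $v_0\in\mathcal H$, $r_0\ge0$ and $\rho>0$, and set $r_k=r_0+\rho k$. For $k\ge1$, define
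$$(\mathrm{DRYSTEP})\quad\begin{cases}z_k=x_{k-1}+v_{k-1},\\[2pt] v_k=\operatorname*{argmin}_v\Big\{\frac L2\|v-v_{k-1}\|^2+\langle\nabla f(z_k)+e_k,v\rangle+h(x_{k-1}+v)+\phi_{r_k}(v)\Big\},\\[2pt] x_k=x_{k-1}+v_k.\end{cases}$$
The vectors $e_k$ are gradient errors, which we carry along for use in Section 4.

This scheme discretizes (DRYRAMP) with $\gamma=0$ and time step $L^{-1/2}$. Each step uses one gradient and one proximal subproblem. For $h=0$, $C=\{0\}$, $|\cdot|=\|\cdot\|$ and $e_k=0$, the subproblem is a soft thresholding:
$$v_k=\Big(1-\frac{r_k}{L\|u_k\|}\Big)_+u_k,\qquad u_k=v_{k-1}-\frac1L\nabla f(z_k).$$
For a general $h$, we assume that the subproblem can be solved.

**Theorem 3.1** *Suppose that $e_k\equiv0$ and that $W_0:=\frac L2\|v_0\|^2+G_{r_0}(x_0)<+\infty$. Set*
$$N=1+\big\lceil22\,(LW_0/\rho^2)^{1/4}\big\rceil.$$
*Then $L\|v_k\|\le\rho/3$ for all $k\ge N-1$. Moreover, $x_k=x_N$ for all $k\ge N$, and $\operatorname{res}(x_N)\le r_{N+1}$.*

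### 3.2 Discrete energy estimates

Set $K_k=\frac L2\|v_k\|^2$ and $E_k=K_k+F(x_k)$. For a fixed $y\in\operatorname{dom}F$, set $P_k=L\langle v_k,y-x_k\rangle$.

**Lemma 3.1** *If $|e_k|_*\le\delta\le r_k$, then*
$$E_k+\phi_{r_k-\delta}(v_k)\le E_{k-1},\tag{3.1}$$
$$E_k-F(y)-\phi_{r_k+\delta}(y-x_k)\le K_{k-1}+2K_k+P_k-P_{k-1},\tag{3.2}$$
$$\operatorname{res}(x_k)\le r_k+\delta+L\|v_k-v_{k-1}\|.\tag{3.3}$$

**Proof.** The function $\psi=\phi_{r_k}+\langle e_k,\cdot\rangle$ is sublinear and lies between $\phi_{r_k-\delta}$ and $\phi_{r_k+\delta}$. We use the usual proximal-gradient argument [8, Lemma 2.3]. Compare $v_k$ with $w=y-x_{k-1}$ in the $L$-strongly convex subproblem, and insert
$$f(x_k)\le f(z_k)+\langle\nabla f(z_k),v_k-v_{k-1}\rangle+\tfrac L2\|v_k-v_{k-1}\|^2,$$
$$f(y)\ge f(z_k)+\langle\nabla f(z_k),w-v_{k-1}\rangle.$$
This gives
$$F(x_k)+\psi(v_k)+\tfrac L2\|w-v_k\|^2\le F(y)+\psi(w)+\tfrac L2\|w-v_{k-1}\|^2.$$
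The choice $y=x_{k-1}$ yields (3.1). For (3.2), expand the squares and use
$$\psi(w)\le\psi(v_k)+\psi(y-x_k),\qquad L\langle v_k,w\rangle=P_k+2K_k,\qquad L\langle v_{k-1},w\rangle=P_{k-1}.$$

Since $\nabla f$ is $1/L$-cocoercive, the map $\Theta=L\,\mathrm{Id}-\nabla f$ is $L$-Lipschitz. The optimality condition for $v_k$ reads
$$\Theta(z_k)-Lx_k-e_k\in\partial h(x_k)+\partial\phi_{r_k}(v_k)\subset\partial h(x_k)+C+r_kU.\tag{3.4}$$
Adding $\nabla f(x_k)$, we get $\Theta(z_k)-\Theta(x_k)-e_k\in\partial F(x_k)+C+r_kU$. As $x_k-z_k=v_k-v_{k-1}$, this proves (3.3). ■

For $0\le\delta\le r_k$, define
$$W_k^\delta=K_k+G_{r_k-\delta}(x_k).$$
This quantity is at least $K_k$, and it is nondecreasing in $\delta$.

**Lemma 3.2** *Let $i<j$ and $0\le\delta\le r_i$. Suppose that $|e_l|_*\le\delta$ for $i<l\le j$. Then:*

*(i) $W_j^\delta+\rho\sum_{l=i+1}^j(l-i)|v_l|\le W_i^\delta$;*

*(ii) if $2LW_i^\delta\le V^2$ with $V>0$, and $j-i\ge1+12\delta/\rho+\sqrt{15V/\rho}$, then $2LW_j^\delta\le V^2/4$.*

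**Proof.** Fix $y\in\operatorname{dom}F$. For $i\le k\le j$, set
$$Q_k=E_k-F(y)-\phi_{r_k-\delta}(y-x_k),\qquad m_k=\sum_{l=k+1}^j|v_l|+|y-x_j|.$$
Then $W_k^\delta=\sup_yQ_k$. Sum (3.1) over the steps $k+1,\dots,j$, and apply the sublinear function $\phi_{r_k-\delta}$ to $y-x_k=\sum_{l=k+1}^jv_l+(y-x_j)$. We obtain
$$Q_k-Q_j\ge\rho\sum_{l=k+1}^j(l-k)|v_l|+\rho(j-k)|y-x_j|=\rho\sum_{l=k}^{j-1}m_l.\tag{3.5}$$
Taking $k=i$ and the supremum over $y$ proves (i).

For (ii), put $n=j-i$. By (i), applied to each intermediate index, $L\|v_l\|\le V$ for $i\le l\le j$. Hence $K_l\le\frac V2|v_l|$ and $|P_l|\le Vm_l$. By (3.5), the left-hand side of (3.2) at step $l$ is at least $Q_j-2\delta m_l$. For $i<k<j$, summing over $l=k+1,\dots,j$ gives
$$(j-k)Q_j-2\delta n\,m_{k-1}\le3\sum_{l=k}^jK_l+V|y-x_j|+Vm_k\le\tfrac52Vm_{k-1}.$$
Thus $m_{k-1}\ge2(j-k)Q_j/(5V+4\delta n)$, which also holds for $k=j$. Inserting this in (3.5) at the index $i$, we find
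$$W_i^\delta\ge Q_i\ge Q_j\Big(1+\frac{\rho\,n(n-1)}{5V+4\delta n}\Big).$$
The assumption on $n$ implies $\rho\,n(n-1)\ge15V+12\delta n$. Therefore $Q_j\le W_i^\delta/4$ for every $y$, which proves (ii). ■

Suppose that $|e_l|_*\le\delta\le r_0$ at all steps up to $k$, and that $2LW_0^\delta\le V^2$ with $V\ge0$. Applying (ii) to $V,V/2,\dots,2^{1-J}V$, and then (i), we obtain for every integer $J\ge0$
$$k\ge J\Big(2+\frac{12\delta}\rho\Big)+\kappa\sqrt{V/\rho}\quad\Longrightarrow\quad L\|v_k\|\le2^{-J}V.\tag{3.6}$$
When $V=0$, this follows from (i) alone.

### 3.3 Exact termination and complexity

**Proof of Theorem 3.1.** Let $V=\sqrt{2LW_0}$, and let $J\ge0$ be the least integer with $2^{-J}V\le\rho/3$. If $J\ge1$, then
$$J^2\le\tfrac94\,2^{J-1}<\tfrac{27}4\,V/\rho.$$
In all cases,
$$2J+\kappa\sqrt{V/\rho}\le(\sqrt{27}+\kappa)\sqrt{V/\rho}\le22\,(LW_0/\rho^2)^{1/4}.$$
So (3.6) gives $L\|v_k\|\le\rho/3$ for $k\ge N-1$.

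Let $k\ge N$. Then $\|\Theta(z_{k+1})-\Theta(z_k)\|\le L\|2v_k-v_{k-1}\|\le\rho$, and (3.4) yields
$$\Theta(z_{k+1})-Lx_k\in\partial h(x_k)+C+r_{k+1}U=\partial h(x_k)+\partial\phi_{r_{k+1}}(0).$$
This says that $v=0$ solves the subproblem of step $k+1$. Hence $v_{k+1}=0$. The bound on $\operatorname{res}(x_N)$ follows from (3.3). ■

**Corollary 3.1** *Let $e_k\equiv0$, $v_0=0$, $r_0=0$ and $D:=G_0(x_0)<+\infty$. Given $\varepsilon>0$, choose a positive integer $n\ge484\sqrt{LD}/\varepsilon$ and set $\rho=\varepsilon/n$. Then (DRYSTEP) stops after at most $n+1$ steps, at a point where $\operatorname{res}\le3\varepsilon$. Without knowledge of $D$, a point with $\operatorname{res}\le3\varepsilon$ is found in $\mathcal O(1+\sqrt{LD}/\varepsilon)$ steps.*

**Proof.** We have $22(LD/\rho^2)^{1/4}\le n$ and $r_{n+2}\le3\varepsilon$, so Theorem 3.1 gives the first claim. For the second, try $n=1,2,4,\dots$, running $n+1$ steps from $x_0$ each time. Accept $x_{n+1}$ if $L\|v_{n+1}-v_n\|\le\rho$. By (3.3), an accepted point has $\operatorname{res}\le3\varepsilon$. By Theorem 3.1, acceptance occurs once $n\ge484\sqrt{LD}/\varepsilon$. ■

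For $h=0$, $C=\{0\}$ and $|\cdot|=\|\cdot\|$, we have $D=f(x_0)-\inf f$. The number of steps then matches the lower bound of [10] recalled in Section 1.1.1.

**Remark 3.1** Take $C=\mathbb B(0,\bar r)$ and $|\cdot|=\|\cdot\|$, as in [4]. For $h=0$, Corollary 3.1 gives the rate $\mathcal O(\sqrt{LD}/n)$ for the distance from the last gradient to the ball, with no averaging. For any $h$, (3.1) and the residual bound show that the final point $\hat x$ satisfies an approximate form of Ekeland's two conclusions:
$$F(\hat x)+\bar r\|\hat x-x_0\|\le F(x_0),\qquad F(\hat x)\le F(y)+(\bar r+3\varepsilon)\|y-\hat x\|\quad\text{for all }y.$$

**Remark 3.2** Take $f=0$, $L=\tau^{-2}$ and an increment $\rho\tau$ per step. Then (DRYSTEP) is the implicit scheme, with time step $\tau$, for an arbitrary proper lower semicontinuous convex potential $h$. Its physical stopping time is at most $2\tau+22(W_0/\rho^2)^{1/4}$, a bound that persists as $\tau\to0$ at fixed initial energy.

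## 4 The inertial algorithm (DRYSTEP): errors and sparse updates

### 4.1 Errors measured in the friction norm

An error $e_k$ only translates the friction set $C+r_kU$. Its size therefore matters only in the norm $|\cdot|_*$.

**Theorem 4.1** *Let $v_0=0$, $D:=G_0(x_0)<+\infty$ and $\varepsilon>0$. Choose an integer $N$ and the parameters so that*
$$N\ge5000\max\big(1,\sqrt{LD}/\varepsilon\big),\qquad r_0=\frac\varepsilon4,\qquad\rho=\frac\varepsilon{2N}.$$
*Suppose that $|e_k|_*\le\delta_k$ for $1\le k\le N$, where either*
$$\text{(a)}\quad\delta_k=\frac\varepsilon{96\log_2N},\qquad\text{or}\qquad\text{(b)}\quad\delta_k=\frac{\varepsilon\,(N+1-k)}{192\,N}.$$
*Then $\operatorname{res}(x_N)\le\varepsilon$ and $\sum_{k=1}^N|v_k|\le5D/\varepsilon$. In case (b) we also have, for a universal constant $c$,*
$$\sum_{k=1}^N\frac{|v_k|}{\delta_k}\le\frac{cD}{\varepsilon^2}.\tag{4.1}$$

**Proof.** In both cases $\delta_k\le\varepsilon/192$, so $r_k-\delta_k\ge\varepsilon/5$. Summing (3.1) gives
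$$\frac\varepsilon5\sum_{k=1}^N|v_k|\le F(x_0)-F(x_N)-\phi(x_N-x_0)\le D.$$
This proves the length bound. Since $r_N=3\varepsilon/4$, the residual bound will follow from (3.3) once we show that
$$L\|v_{N-1}\|\le\varepsilon/10\quad\text{and}\quad L\|v_N\|\le\varepsilon/10.\tag{4.2}$$
If $D=0$, all the $v_k$ vanish. Otherwise, put $V=\sqrt{2LD}$. The choice of $N$ gives
$$V\le\frac{N\varepsilon}{3500},\qquad\sqrt{15V/\rho}\le\frac{3N}{32},\qquad\kappa\sqrt{V/\rho}\le\frac N3.\tag{4.3}$$

*Case (a).* Take $J=\lfloor\log_2N\rfloor$ in (3.6). The threshold there is at most $2J+N/4+N/3\le N-1$. Moreover $2^{-J}V\le2V/N$, so (4.2) holds.

*Case (b).* Here $\delta_k=\rho(N+1-k)/96$. Set $R_0=N$ and $R_{j+1}=\lfloor3R_j/4\rfloor$, up to the first index $J$ with $R_J<32$. Then $R_J\ge24$, and $R_{j+1}\ge R_j/\sqrt2$ for $j<J$. In particular, $R_j\ge2^{-j/2}N$ for $j\le J$.

Put $k_j=N-R_j$ and $d_j=\rho R_j/96$. The errors after step $k_j$ are at most $d_j$. For $j<J$, (4.3) gives
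$$k_{j+1}-k_j\ge\frac{R_j}{32}+\frac{R_j}8+\frac{3R_j}{32}\ge1+\frac{12d_j}\rho+\sqrt{15\cdot2^{-j}V/\rho}.$$
Since $d_{j+1}\le d_j$, Lemma 3.2(ii) and induction yield
$$W_{k_j}^{d_j}\le4^{-j}D\qquad(0\le j\le J).\tag{4.4}$$
Hence, for $k_J\le k\le N$,
$$L\|v_k\|\le2^{-J}V\le\frac\rho{15}\Big(\frac{3R_J}{32}\Big)^2\le\rho,$$
which proves (4.2).

It remains to prove (4.1). Set $k_{J+1}=N$ and split the sum into the blocks $k_j<k\le k_{j+1}$. On block $0$ we have $\delta_k\ge\varepsilon/(192\sqrt2)$, so the length bound controls its contribution.

Now let $1\le j\le J$. Lemma 3.2(i), applied between $k_{j-1}$ and $N$, together with (4.4) gives
$$\frac{\rho R_{j-1}}4\sum_{k=k_j+1}^N|v_k|\le4^{1-j}D.$$
On block $j$ we have $N+1-k\ge R_{j-1}/46$. Indeed, $R_{j+1}\ge R_{j-1}/2$ if $j<J$, while $R_{J-1}<46$. The contribution of block $j$ is therefore at most a universal constant times
$$\frac{4^{1-j}D}{(\rho R_{j-1})^2}\le\frac{2^{3-j}D}{\varepsilon^2}.$$
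Summing over $j$ completes the proof. ■

### 4.2 Coordinatewise friction

Let $S_a$ denote the entrywise soft thresholding $u\mapsto\operatorname{sign}(u)(|u|-a)_+$.

**Theorem 4.2** *Let $f:\mathbb R^d\to\mathbb R$ be convex, with $\nabla f$ $L$-Lipschitz for the Euclidean norm and $f(x_0)-\inf f\le\Delta$. Given $\varepsilon>0$, set*
$$N=\big\lceil5000\max(1,\sqrt{L\Delta}/\varepsilon)\big\rceil,\qquad r_k=\frac\varepsilon4+\frac{\varepsilon k}{2N}.$$
*Starting from $v_0=0$, compute*
$$z_k=x_{k-1}+v_{k-1},\qquad u_k=S_{r_k/L}\big(v_{k-1}-g_k/L\big),\qquad x_k=x_{k-1}+v_k,$$
*where $g_k$ and $v_k$ obey one of the following rules throughout the run.*

*(i) (Entrywise errors.) The vector $g_k$ is arbitrary subject to $\|g_k-\nabla f(z_k)\|_\infty\le\varepsilon/(96\log_2N)$, and $v_k=u_k$.*

*(ii) (Fixed lattice.) We have $g_k=\nabla f(z_k)$, and $v_k$ is $u_k$ rounded entrywise towards zero to the lattice $\eta\mathbb Z^d$, where $\eta=\varepsilon/(96L\log_2N)$.*

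*(iii) (Sparse updates.) We have $g_k=\nabla f(z_k)$, and $v_k$ is $u_k$ with every entry of modulus less than $\varepsilon(N+1-k)/(192LN)$ replaced by zero.*

*In each case, $\|\nabla f(x_N)\|_\infty\le\varepsilon$. In case (iii), the vectors $v_1,\dots,v_N$ have at most $cL\Delta/\varepsilon^2$ nonzero entries in total, where $c$ is universal.*

**Proof.** Take $h=0$, $C=\{0\}$ and $|\cdot|=\|\cdot\|_1$. Then $\operatorname{res}=\|\nabla f\|_\infty$ and $D\le\Delta$. Rule (i) is (DRYSTEP) in case (a) of Theorem 4.1.

For the other rules, observe the following scalar fact. If $u=S_a(b)$ and $u'$ lies between $0$ and $u$, then $u'=S_a(b-(u-u'))$. So rules (ii) and (iii) are instances of (DRYSTEP) with $e_k=L(u_k-v_k)$. These errors satisfy (a) and (b) respectively.

Under rule (iii), every nonzero entry of $v_k$ has modulus at least $\delta_k/L$. The number of such entries is thus at most $L\|v_k\|_1/\delta_k$, and (4.1) bounds the total. ■

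## 5 Illustrations and sharpness

**Example 5.1 (The linear ramp is optimal up to a constant.)** Let $\mathcal H=\mathbb R$, $C=\{0\}$ and $x_0=v_0=0$. Choose a smooth convex $f$ with $f(0)-\inf f=\Delta$ and $f'=-2\varepsilon$ on $]-\infty,\Delta/(4\varepsilon)]$. Consider any friction law with $0\le r(t)\le\varepsilon$, in open or closed loop.

As long as $x\le\Delta/(4\varepsilon)$, we have $\varepsilon\le\ddot x+\gamma\dot x\le2\varepsilon$. So the body keeps moving, and $x(t)\le\min(\varepsilon t^2,2\varepsilon t/\gamma)$. It cannot stop before the time
$$\max\Big(\frac{\sqrt\Delta}{2\varepsilon},\ \frac{\gamma\Delta}{8\varepsilon^2}\Big).$$
Both terms in Theorem 2.1(ii) are therefore needed. In particular, a fixed $\gamma>0$ destroys the acceleration as $\varepsilon\to0$.

**Example 5.2 (A constant coefficient is not enough.)** In the previous example, take $r\equiv\varepsilon$ and replace the slope $-2\varepsilon$ by $-(\varepsilon+\eta)$, where $0<\eta\le\varepsilon$. Then $x(t)\le\eta t^2/2$ on the affine part. The stopping time tends to infinity as $\eta\to0$, although $\Delta$ and $\varepsilon$ are fixed.

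**Example 5.3 (Fixed-step methods under entrywise errors.)** Consider a method
$$x_k=x_0-\sum_{i<k}a_{k,i}\big(\nabla f(x_i)+e_i\big)$$
whose coefficients are fixed in advance and do not depend on the dimension, with $a_{N,i}\ne0$ for some $i$. Gradient descent, Nesterov's method and OGM-G have this form.

In $\mathbb R^{d+1}$, take $x_0=0$ and $f(x)=\frac\lambda2\langle u,x\rangle^2$, where $u=(2^{-1/2},(2d)^{-1/2},\dots,(2d)^{-1/2})$. Let $e_i=\delta(0,1,\dots,1)$ be the only nonzero error. Then $\langle u,x_N\rangle=q(\lambda)\delta\sqrt{d/2}$, for a polynomial $q$ that is independent of $d$ and satisfies $q(0)=-a_{N,i}$. Fix $\lambda\in\,]0,L]$ with $q(\lambda)\neq0$. Then
$$\|\nabla f(x_N)\|_\infty\ge\tfrac12\lambda|q(\lambda)|\,\delta\sqrt d.$$
So the last iterate of such a method admits no dimension-free bound like Theorem 4.2(i), however small $\delta>0$ is.

**Example 5.4 (The number of coordinate changes is optimal.)** Let $p=\lfloor L\Delta/(2\varepsilon^2)\rfloor$ and $d\ge p$. Take $x_0=0$ and $f(x)=\frac L2\|x-x^*\|^2$, where $x^*$ has $p$ entries equal to $2\varepsilon/L$ and the others zero. Then $f(x_0)-\inf f\le\Delta$. Every point with $\|\nabla f\|_\infty\le\varepsilon$ differs from $x_0$ in at least $p$ coordinates.

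## 6 Conclusion, perspective

For convex potentials, a slowly growing dry friction stops an inertial system in a time controlled by the initial energy. After discretization it gives the optimal order of complexity for small gradients. Because the friction norm can be chosen independently of the Hilbert norm, the same mechanism absorbs entrywise errors and produces sparse updates.

Several questions remain. Our constants are large and we have not optimized them, so we make no claim about practical performance. We do not claim that the logarithm in Theorem 4.1(a) is necessary, nor that the number of gradient evaluations is optimal for the criterion $\|\nabla f\|_\infty\le\varepsilon$. Nonsmooth potentials were treated only in discrete time, and Remark 3.2 suggests a corresponding theorem for motions with impacts. It would also be useful to have a discrete version of the feedback law (2.5).

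## A Auxiliary results

**Proposition A.1** *Assume $(\mathcal A)$. Let $r$ be a given nonnegative continuous function, or be defined by (2.5). Then (DRYRAMP) has a unique global solution for every initial pair $(x_0,v_0)$.*

**Proof.** We follow the standard Yosida approximation argument [9, Chapter III]. Replace $\partial\phi$ and $\partial|\cdot|$ by
$$p_\lambda(v)=\operatorname{proj}_C(v/\lambda),\qquad q_\lambda(v)=\operatorname{proj}_U(v/\lambda).$$
These maps are Lipschitz, and they are bounded by a constant $b$ independent of $\lambda$. Picard iteration gives a local solution $(x_\lambda,v_\lambda)$, with coefficient $r_\lambda$. The function
$$H=\tfrac12\|v_\lambda\|^2+f(x_\lambda)-f(x_0)-\langle\nabla f(x_0),x_\lambda-x_0\rangle$$
satisfies $H\ge\frac12\|v_\lambda\|^2$ and $\dot H\le(b+\|\nabla f(x_0)\|)\|v_\lambda\|$. Hence the solution is global. On each interval $[0,T]$, the functions $x_\lambda$, $v_\lambda$, $r_\lambda$ and $\dot v_\lambda$ are bounded uniformly in $\lambda$.

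Since $p_\lambda(v)\in\partial\phi(v-\lambda p_\lambda(v))$, monotonicity gives
$$\langle p_\lambda(v)-p_\mu(v'),v-v'\rangle\ge-2b^2(\lambda+\mu),$$
and the same holds for $q$. Under (2.5) we also have $|r_\lambda(t)-r_\mu(t)|\le\omega^2t\max_{[0,t]}\|v_\lambda-v_\mu\|$. Gronwall's lemma then yields
$$\max_{[0,T]}\big(\|x_\lambda-x_\mu\|^2+\|v_\lambda-v_\mu\|^2\big)\le c_T(\lambda+\mu).$$
So $(x_\lambda,v_\lambda,r_\lambda)$ converges uniformly on $[0,T]$ to some $(x,v,r)$, with $v$ Lipschitz.

Along a subsequence, $p_\lambda(v_\lambda)$ and $q_\lambda(v_\lambda)$ converge weakly in $L^2(0,T;\mathcal H)$. By the strong–weak closedness of maximally monotone graphs, their limits belong almost everywhere to $\partial\phi(v)$ and $\partial|\cdot|(v)$. Thus $x$ is a solution. The same Gronwall estimate, applied to two solutions, gives uniqueness. ■
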